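\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Ord}{Ord}

\begin{document}

\title{The Dimension of the Set of Sparse 1-D Signals\\ Not Determined by their Fourier Magnitudes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jaganathan, Oymak and Hassibi showed that the sparse one-dimensional signals which cannot be recovered from their autocorrelation have measure zero, unless the support is an arithmetic progression. We estimate the size of this exceptional set for every support. Suppose that the support has $k$ points and that its most frequent distance occurs $\mu\ge2$ times. For real signals, the codimension of the exceptional set lies between $(k-\mu-1)/8$ and $k-\mu-1$, and its dimension is $o(k)$ if and only if $\mu=o(k)$. When the support is known, the dimension lies between $\mu+1$ and $C\mu$ for an absolute constant $C$. Corresponding bounds hold for complex signals. As a consequence, we obtain exponentially small failure probabilities for signals with a fixed support and amplitudes from a finite alphabet.
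\end{abstract}

\section{Introduction}

Phase retrieval asks for a signal given the magnitudes of its Fourier transform, which carry the same information as its autocorrelation. The question comes up in crystallography, optics and astronomy, where detectors record only intensities. A one-dimensional signal of length $n$ typically shares its autocorrelation with exponentially many others, so prior knowledge is needed, and sparsity is a common choice.

The basic uniqueness theorem under this prior is due to Jaganathan, Oymak and Hassibi, in \cite{joh12} for real signals and in \cite[Theorem II.1]{joh17} for complex signals. If the support is not an arithmetic progression, then almost every signal is, up to trivial ambiguities, the unique sparsest signal with its autocorrelation. In other words, the exceptional signals have codimension at least one. Much more is known when no distance occurs twice in the support: Ranieri, Chebira, Lu and Vetterli \cite{ranieri} proved uniqueness for all such real signals of sparsity $k\ne6$ (see also \cite{beinert}). For general supports, we know of no earlier bound beyond codimension one.

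Edidin \cite{edidin} described the variety of pairs of signals with equal autocorrelation. Choudhary and Mitra \cite{choudhary} constructed large unidentifiable families in sparse blind deconvolution. The periodic problem, which we do not treat, is studied in \cite{be,beg,zhang}.

In this work, we show that the size of the exceptional set is governed by the largest number $\mu$ of times that one distance occurs in the support. First, its codimension is $k-\mu-1$ up to a constant factor. Since $k-\mu-1$ vanishes only for arithmetic progressions, this contains the theorem of \cite{joh12,joh17}. Second, its dimension is at most $\eps k+C_\eps\mu$ for every $\eps>0$. Thus the codimension bound improves from $1$ to $(1-o(1))k$ for real signals whenever $\mu=o(k)$. Third, if the competing signal must lie on the same support, the dimension is $\mu$ up to a constant factor. Unlike a statement about measure zero, these bounds also give guarantees for quantized amplitudes.

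Section 2 sets up the notation and constructs ambiguous signals. Section 3 proves the upper bounds and the main theorem. Section 4 treats discrete amplitudes and closes with open questions. Three auxiliary lemmas are proved in the Appendix.

\section{Theory}

Let $\K$ be $\R$ or $\C$, and let $\kappa=1$ or $2$ accordingly. We identify a signal over $\K$ with the Laurent polynomial $x=\sum_ix_iz^i$. The \emph{order} of $x\neq0$ is its smallest exponent, and its \emph{length} is the difference between its largest and smallest exponents. A \emph{monomial} is an expression $cz^e$ with $c\ne0$. Put
\[
x^*=\sum_i x_iz^{-i},\qquad x^\dagger=\sum_i\bar x_iz^{-i}.
\]
The autocorrelation of $x$ is $xx^\dagger$. For a signal supported in $\{0,\dots,n-1\}$, it is equivalent to the magnitudes of the $2n$-point DFT.

A \emph{mate} of $x\ne0$ is a signal $y$ over $\K$ with $yy^\dagger=xx^\dagger$ that is not a monomial multiple of $x$ or of $x^\dagger$. This excludes exactly the trivial ambiguities of shift, conjugate flip and global phase. A mate has the same length as $x$.

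Fix $S\subseteq\{0,\dots,n-1\}$ with $k=|S|\ge2$, and let $\K^S$ be the space of signals that vanish outside $S$. Define
\begin{equation}
\mu(S)=\max_{d\ge1}|S\cap(S-d)|,\qquad t(S)=|S|-\mu(S).
\end{equation}
Then $t(S)$ is the least number of arithmetic progressions with a common difference that partition $S$. We have $1\le t(S)\le k-1$, and $t(S)=1$ exactly when $S$ is a progression. The exceptional sets for unknown and for prescribed support are
\begin{align*}
\A(S)&=\{x\in\K^S:\ x\text{ has a mate }y\text{ with }|\supp y|\le|\supp x|\},\\
\A(S,T)&=\{x\in\K^S:\ x\text{ has a mate in }\K^T\},
\end{align*}
where $T\subset\Z$ is finite. Both sets are semialgebraic, and their dimension means real dimension. Dimensions of complex varieties and complex vector spaces are complex dimensions.

The first lemma is classical \cite{rs,joh12}.

\begin{lem}\label{factor}
If $y$ is a mate of $x\in\K^S$, there are $g,h\in\K[z]$ of degree less than $n$ such that $x=gh$ and $y$ is a monomial multiple of $gh^\dagger$. Neither $g^\dagger/g$ nor $h^\dagger/h$ is a monomial.
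\end{lem}

\begin{proof}
Let $g$ be a greatest common divisor of $x$ and $y$ of order $0$, and write $x=gh$, $y=gw$. Then $hh^\dagger=ww^\dagger$ with $h,w$ coprime, so $h$ divides $w^\dagger$. The two have equal length, so the quotient is a monomial. The last assertion follows from the definition of a mate.
\end{proof}

Flipping a binomial factor produces ambiguous signals on any support with a repeated distance.

\begin{lem}\label{lower}
If $\mu(S)\ge2$, then $\A(S)$ and $\A(S,S)$ have dimension at least $\kappa(\mu(S)+1)$.
\end{lem}

\begin{proof}
Choose $d$ such that $A=S\cap(S-d)$ has $\mu(S)$ points. For $g\in\K^A$ and $c\in\K$, the signals
\[
x=g\,(1+cz^d),\qquad y=g\,(\bar c+z^d)
\]
have equal autocorrelation. On a dense open set of pairs $(g,c)$, both have support $A\cup(A+d)\subseteq S$, the two extreme coefficients of $g$ differ in modulus, and $|c|\ne0,1$. Then $y$ is a mate of $x$. On this set the map $(g,c)\mapsto x$ is finite-to-one, because $-1/c$ is the $d$-th power of a root of $x$.
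\end{proof}

\section{Unique Recovery}

We prove the upper bounds by two separate arguments. Section 3.1 bounds the codimension by degenerating a family of factorizations one coefficient at a time. Section 3.2 bounds the dimension by studying tangent spaces. Section 3.3 combines them.

Both arguments use a standard device from the additive combinatorics of function fields (see, e.g., \cite{bcz}). For a finite-dimensional space $Y$ of Laurent polynomials, let $\Ord Y$ be the set of orders of its nonzero elements. Gaussian elimination gives $|\Ord Y|=\dim Y$. If several spaces have pairwise disjoint sets of orders, then their sum is direct, and its set of orders is the union of theirs.

\subsection{Families of Factorizations}

Let $\mathbb P$ be the projective space of complex Laurent polynomials with exponents in $[-n,n]$. A \emph{family} is an irreducible closed subvariety $V\subseteq\mathbb P^{2\kappa}$. We call its coordinates $g_j,h_j$, $1\le j\le\kappa$, the \emph{factors}. For $\kappa=2$, the factors $g_2,h_2$ will stand for the conjugates of $g_1,h_1$. Write $j'=\kappa+1-j$ and
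\begin{equation}\label{ident}
x_j=g_jh_j,\qquad y_j=g_jh_{j'}^*,\qquad\text{so that}\qquad x_1x_\kappa^*=y_1y_\kappa^*.
\end{equation}
Let $S_j(V)$ and $T_j(V)$ be the supports of the polynomials $x_j$ and $y_j$ at a general point of $V$, and set
\[
\sigma(V)=\sum_j(|S_j(V)|-1)-\dim V,\qquad
\tau(V)=\sum_j(|T_j(V)|-1)-\dim V.
\]
Multiplication is finite-to-one on $\mathbb P\times\mathbb P$, so $\sigma(V)\ge0$ and $\tau(V)\ge0$.

Let $p$ assign a nonnegative integer to each factor, with total $\dim V$. We say that $V$ has \emph{type} $p$ if it meets every product of linear subspaces whose codimensions are given by $p$. A family may have several types. For a set $I$ of factors, let $\rho(I)$ be the dimension of the projection of $V$ to those factors. The next lemma collects known facts about multidegrees (compare \cite{castillo}).

\begin{lem}\label{type}
Let $V$ be a family and $R\ge0$ an integer.
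\begin{enumerate}[(i)]
\item If $\rho(I)\ge R|I|$ for all $I$, then $V$ has a type with all entries at least $R$.
\item Suppose that $V$ has type $p$ and that $p(f)\ge1$ for a factor $f$. If a coefficient of $f$ is not identically zero on $V$, then its zero set in $V$ has a component $V'$ of dimension $\dim V-1$ whose type is $p$ with $p(f)$ lowered by one.
\item If $V$ has type $p$, then $p(g_j)+p(h_j)\ge|S_j(V)|-1-\sigma(V)$ for each $j$.
\end{enumerate}
\end{lem}

\begin{proof}
See the Appendix.
\end{proof}

A \emph{left cut} applies (ii) to the lowest coefficient of $g_1$, or of $h_1$, that is not identically zero. A \emph{right cut} applies it to the highest such coefficient of $g_\kappa$ or of $h_\kappa$. Supports can only shrink under a cut. A left cut removes $\min S_1(V)$, a right cut removes $\max S_\kappa(V)$, and each also removes an endpoint of some $T_j(V)$. Hence
\begin{equation}\label{mono}
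\sigma(V')\le\sigma(V),\qquad\tau(V')\le\tau(V).
\end{equation}
Apart from the endpoint just named, the sets $S_j$ lose exactly $\sigma(V)-\sigma(V')$ points in total.

A \emph{gap} of a set is a pair of consecutive elements, and its length is their difference. Unequal gaps at the two ends force a strict inequality in (\ref{mono}).

\begin{lem}\label{forced}
Suppose that $V$ has a type with positive entries, and that the first gap of $S_1(V)$ is longer than the last gap of $S_\kappa(V)$. Then some left cut gives $\tau(V')\le\tau(V)-1$.
\end{lem}

\begin{proof}
Let the two lengths be $a>a'$. At a general point, the two lowest exponents of $x_1x_\kappa^*$ differ by exactly $a'$. By (\ref{ident}), the support of $y_1=g_1h_\kappa^*$ or of $y_\kappa^*=h_1g_\kappa^*$ has a first gap of length $b\le a'$.

Suppose this holds for $y_1$, and cut $g_1$. The order of $x_1=g_1h_1$ rises by at least $a$. If the order of $h_1$ is unchanged, then the order of $g_1$, and hence that of $y_1$, rises by at least $a>b$. So $T_1$ loses its two lowest points. If the order of $h_1$ rises, then both $\min T_1$ and $\max T_\kappa$ are lost. These are two different losses even for $\kappa=1$, since $|T_1(V)|\ge2$. In either case $\tau$ decreases.

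If instead it holds for $y_\kappa^*$, cut $h_1$ and exchange the roles of $g$ and $h$.
\end{proof}

To apply this repeatedly, we mark points of $S$ in advance. Fix $\theta>0$. A \emph{long marker} is the left endpoint of a gap of $S$ of length greater than $\theta$. A \emph{short marker} consists of both endpoints of a gap of $S$ of length at most $\theta$. We call $V$ \emph{$R$-marked} if $S_j(V)\subseteq S$ for all $j$, and there are pairwise disjoint markers, contained in every $S_j(V)$, such that
\begin{itemize}
\item every long marker lies to the left of every short marker;
\item at least $\sigma(V)+R$ are long, at least $\sigma(V)+1$ are short, and there are at least $\sigma(V)+2R$ in all.
\end{itemize}

\begin{lem}\label{marked}
If $V$ is $R$-marked and has a type with all entries at least $R$, then $\tau(V)\ge R$.
\end{lem}

\begin{proof}
We use induction on $\dim V$. There is nothing to prove for $R=0$, so let $R\ge1$. Let $\alpha$ and $\beta$ be the smallest and largest marked points.

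Suppose that $\min S_1(V)<\alpha$. Since a short marker has two points, $|S_1(V)|\ge\sigma(V)+2R+2$. By Lemma \ref{type}(iii), one of $p(g_1),p(h_1)$ exceeds $R$. Make a left cut in that factor. The point $\min S_1(V)$ is unmarked, so at most $\sigma(V)-\sigma(V')$ markers are destroyed. Thus $V'$ satisfies the hypotheses with the same $R$, and $\tau(V)\ge\tau(V')\ge R$. If $\max S_\kappa(V)>\beta$, use a right cut in the same way.

Otherwise $S_1(V)$ begins at a long marker and $S_\kappa(V)$ ends with a short marker. The first gap of $S_1(V)$ is then longer than $\theta$, and the last gap of $S_\kappa(V)$ is not. Make the cut of Lemma \ref{forced}. It destroys the long marker $\alpha$ and at most $\sigma(V)-\sigma(V')$ others. So $V'$ satisfies the hypotheses with $R-1$, and $\tau(V)\ge\tau(V')+1\ge R$.
\end{proof}

Lemma \ref{marked} needs every factor to vary in many directions. The next lemma covers the situation in which one factor is fixed.

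\begin{lem}\label{linear}
Let $u,v$ be nonzero Laurent polynomials such that $v/u$ is not a monomial, and let $L=\{g: gu\in\C^S,\ gv\in\C^T\}$. Then $2\dim L\le|T|+\mu(S)$.
\end{lem}

\begin{proof}
After scaling and translating, $u$ and $v$ are polynomials with constant term $1$. Let $e\ge1$ be the order of $v-u$, and let $A=\Ord L$. The lowest terms of $gu$, $gv$ and $gv-gu$ show that $A\subseteq S\cap T$ and $A+e\subseteq S\cup T$. At most $\mu(S)$ points of $A+e$ lie in $S$. The others lie in $T\setminus S$, which is disjoint from $A$. Hence $|T|\ge2|A|-\mu(S)$.
\end{proof}

\begin{lem}\label{codim}
Let $V$ be a family with $S_j(V)=S$ and $|T_j(V)|\le k$ for all $j$. Assume that at some point of $V$ neither $g_\kappa^*/g_1$ nor $h_\kappa^*/h_1$ is a monomial. If $\kappa=2$, assume also that $V$ is invariant under
\[
\iota(g_1,h_1,g_2,h_2)=(\bar g_2,\bar h_2,\bar g_1,\bar h_1).
\]
Then $t(S)\le8\sigma(V)+1$.
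\end{lem}

\begin{proof}
Write $\sigma=\sigma(V)$, $t=t(S)$, $m=\dim V=\kappa(k-1)-\sigma$ and $R=\sigma+1$. Note that $\tau(V)\le\sigma$. Assume that $t\ge8\sigma+2$. We verify the two hypotheses of Lemma \ref{marked}, which then gives the contradiction $\tau(V)\ge\sigma+1$.

\emph{The type.} Let $G$ be the set of factors $g_j$ and $H$ the set of factors $h_j$. Fix the $h_j$ at the point given in the hypothesis. The resulting fibre of $V$ has dimension at least $m-\rho(H)$. It lies in the product of the projective spaces of
\[
L_j=\{g: gh_j\in\C^S,\ gh_{j'}^*\in\C^{T_j(V)}\}.
\]
Lemma \ref{linear} gives $\dim L_j\le k-t/2$. Therefore
\[
\rho(H)\ge m-\kappa(k-1-t/2)=\kappa t/2-\sigma\ge\kappa R.
\]
The same argument, with $y_{j'}^*=h_jg_{j'}^*$, gives $\rho(G)\ge\kappa R$. Also $\rho(G\cup H)=m\ge\kappa t-\sigma\ge2\kappa R$. So $\rho(I)\ge R|I|$ for $I=\emptyset,G,H,G\cup H$. For $\kappa=1$ these are all the sets of factors.

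For $\kappa=2$, let $I'$ be obtained from $I$ by exchanging the indices. Then $\rho(I')=\rho(I)$ by invariance, and both $I\cup I'$ and $I\cap I'$ are among the four sets above. Submodularity of transcendence degree gives
\[
2\rho(I)\ge\rho(I\cup I')+\rho(I\cap I')\ge2R|I|.
\]
In both cases Lemma \ref{type}(i) provides a type with all entries at least $R$.

\emph{The markers.} The set $S$ has $k-1\ge8\sigma+2$ gaps. Let $\theta$ be the $(4\sigma+1)$-th smallest of their lengths, counted with multiplicity. At most $4\sigma$ gaps are shorter than $\theta$, and at most $\mu(S)$ have length $\theta$. So at least $t-1-4\sigma\ge4\sigma+1$ are longer.

Choose gaps $\gamma_1,\dots,\gamma_{4\sigma+1}$ of length at most $\theta$, listed from left to right. At least $2\sigma+1$ gaps longer than $\theta$ lie on one side of $\gamma_{2\sigma+1}$. Applying $*$ to every factor reflects $S$ and preserves $\sigma$, $\tau$ and the type, so we may assume that this is the left side. Take the left endpoints of these gaps as long markers. Take the $\sigma+1$ disjoint gaps $\gamma_{2\sigma+1},\gamma_{2\sigma+3},\dots,\gamma_{4\sigma+1}$ as short markers. There are at least $3\sigma+2=\sigma+2R$ markers, so $V$ is $R$-marked.
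\end{proof}

\subsection{Sparse Linear Relations}

Differentiating $xx^\dagger=yy^\dagger$ gives a linear relation among shifts of four polynomials. We first study such relations in general. Fix nonzero Laurent polynomials $u_1,\dots,u_4$. A \emph{column} is a pair $(i,s)$ with \emph{index} $i\in\{1,2,3,4\}$ and \emph{position} $s\in\Z$. It represents the polynomial $z^su_i$, and spans of columns are understood in this sense.

\begin{lem}\label{local}
For each $J\ge1$ there is a set $O\subset\Z$, of size bounded in terms of $J$ alone, with the following property. If $Y$ is the span of at most $J$ columns, then every element of $\Ord Y$ lies in $s+O$ for the position $s$ of one of these columns.
\end{lem}

\begin{proof}
Define \emph{clusters} recursively. A single column is a cluster, and so is the union of two disjoint clusters whose spans have an order in common. Let $N_j$ count the clusters of $j$ columns up to translation. Two clusters of sizes $a$ and $j-a$ share an order in at most $a(j-a)$ relative positions. Hence
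\[
N_1=4,\qquad N_j\le\sum_{0<a<j}a(j-a)N_aN_{j-a}.
\]
Let $O$ consist of the differences $o-s$, where $o$ is an order and $s$ a position of one cluster with at most $J$ columns. Its size is bounded in terms of $J$.

Given at most $J$ columns, start from single columns and merge clusters for as long as possible. The final clusters have disjoint sets of orders, whose union is therefore $\Ord Y$.
\end{proof}

Put $\Delta=O-O$ and let $B_r$ be the $r$-fold sumset of $\Delta$, with $B_0=\{0\}$. These sets are symmetric and increasing, and $|B_r|\le(r+1)^{|\Delta|}$. Call two columns \emph{adjacent} if their positions differ by an element of $\Delta$. Suppose that every connected component of a set of columns has size at most $J$. By Lemma \ref{local}, different components have disjoint sets of orders. Hence \emph{every linear relation among these columns restricts to a relation on each component}.

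Now let $S_1,\dots,S_4\subset\Z$ be arbitrary finite sets, and let
\[
W=\prod_i\C^{S_i},\qquad Z=\Big\{w\in W:\sum_iw_iu_i=0\Big\},\qquad\pi(w)=(w_1,w_2).
\]
Call $w\in W$ \emph{$J$-simple} if $\pi(w)\ne0$, each of $w_1,w_2$ has at most one term, and $w$ has at most $J$ terms in all.

\begin{lem}\label{relations}
Let $N=\sum_i|S_i|$, and let $M\ge2$ be an integer.
\begin{enumerate}[(i)]
\item If $Z$ has no $4$-simple element, then $\dim\pi(Z)\le C_0\sum_i\mu(S_i)$, where $C_0$ is absolute.
\item If $Z$ has no $M^M$-simple element, then
\[
\dim\pi(Z)\le7N/M+C_M\big(\mu(S_1)+\mu(S_2)\big),
\]
where $C_M$ depends only on $M$.
\end{enumerate}
\end{lem}

\begin{proof}
We work with the $N$ columns $(i,s)$, $s\in S_i$. Deleting a column, that is, requiring its coefficient to vanish, lowers $\dim\pi(Z)$ by at most one.

(i) Take $J=4$. Delete $(i,s)$ whenever $s+B_4$ contains another point of $S_i$. This deletes at most $|B_4|\sum_i\mu(S_i)$ columns. Among the rest, a connected set of at most five columns has distinct indices. So each component has at most four columns, with distinct indices. A relation among the remaining columns splits over the components. None of its parts is $4$-simple, so its image under $\pi$ is zero.

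(ii) Take $J=M^M$. We use the familiar combination of F\o lner sets and pigeonholing over scales. Put $r_0=J$. Given $r_b$, there is an integer $q_b\ge0$, bounded in terms of $r_b$ and $M$, such that
\begin{equation}\label{folner}
|B_{q_b+r_b}|\le2|B_{q_b}|.
\end{equation}
Indeed, if this fails for $0,r_b,\dots,(i-1)r_b$, then $2^i\le|B_{ir_b}|\le(ir_b+1)^{|\Delta|}$, which bounds $i$. Put $r_{b+1}=2q_b+r_b+1$. Then $r_M$ is bounded in terms of $M$.

For a column $c$ at position $s$, let $\nu_b(c)$ be the number of the original $N$ columns with position in $s+B_{r_b}$. The set of columns satisfying $\nu_{M-a}(c)\le M^a$ grows as $a$ runs from $0$ to $M$. At some step from $a$ to $a+1$ it gains at most $N/M$ columns. Put $b=M-a-1$ and $\lambda=M^a$. Apart from these at most $N/M$ columns, every column is either
\[
\text{\emph{isolated}: }\ \nu_{b+1}(c)\le\lambda,\qquad\text{or}\qquad\text{\emph{crowded}: }\ \nu_b(c)>M\lambda.
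\]

We make three deletions.
\begin{itemize}
\item Delete the columns that are neither isolated nor crowded.
\item For $i=1,2$, delete $(i,s)$ whenever $s+B_{2r_M}$ contains another point of $S_i$. There are at most $|B_{2r_M}|(\mu(S_1)+\mu(S_2))$ such columns.
\item Delete the remaining crowded columns of index $1$ or $2$. For a fixed index their sets $s+B_{r_b}$ are disjoint, so there are at most $2N/M$ of them in total.
\end{itemize}

Let $X$ and $Y$ be the spans of the remaining isolated and crowded columns, respectively. Consider the adjacency graph on the remaining isolated columns. Its components have at most $\lambda\le J$ columns, since otherwise $\lambda+1$ columns would lie within $B_\lambda$ of an isolated column. By the second deletion, a component has at most one column of index $1$ and at most one of index $2$. As in (i), every relation among these isolated columns has $\pi(w)=0$.

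For a relation $w$ among all remaining columns, the isolated part sums to an element of $X\cap Y$. If that element is zero, then $\pi(w)=0$, because the crowded columns have index $3$ or $4$. It therefore suffices to prove that $A=\Ord(X\cap Y)$ has at most $4N/M$ elements. We estimate $|A+\Phi|$ in two ways, where $\Phi=B_{q_b}$.

Let $P$ be the set of positions of the remaining crowded columns. The set $A+\Phi$ consists of orders of $\sum_{\phi\in\Phi}z^\phi Y$, a space of dimension at most $2|P+\Phi|$. For each $s\in P+\Phi$, more than $M\lambda$ of the original columns have their position in $s+B_{q_b+r_b}$. Double counting and (\ref{folner}) give $M\lambda|P+\Phi|\le2N|\Phi|$. Hence
\[
|A+\Phi|\le\frac{4N|\Phi|}{M\lambda}.
\]

Next fix $s\in\Z$. Each $o\in A\cap(s-\Phi)$ is an order of a component of isolated columns, and that component has a column with position in $o-O$. The positions of any two columns obtained in this way differ by an element of $B_{2q_b+1}$. So all columns of these components lie within $B_{2q_b+1+J}\subseteq B_{r_{b+1}}$ of one isolated column. They number at most $\lambda$, and so they account for at most $\lambda$ orders. Thus $|A\cap(s-\Phi)|\le\lambda$ for all $s$, which gives $|A+\Phi|\ge|A||\Phi|/\lambda$. The two estimates yield $|A|\le4N/M$.
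\end{proof}

The linearized autocorrelation equation can have simple solutions. The next lemma removes them at a bounded cost in dimension. Let $\X$ be the constructible set of $f\in W$ such that $f_1f_2=f_3f_4$, the four $f_i$ are nonzero and of equal length, and neither $f_3$ nor $f_4$ is a monomial multiple of $f_1$ or $f_2$.

\begin{lem}\label{tangent}
If $\X\ne\emptyset$ and $J\ge1$, there are nonzero $u_1,\dots,u_4$ such that $Z$ has no $J$-simple element and $\dim\pi(\X)\le\dim\pi(Z)+3J$.
\end{lem}

\begin{proof}
On $\C(z)^4$ consider the symmetric bilinear form
\[
\langle w,f\rangle=w_1f_2+w_2f_1-w_3f_4-w_4f_3.
\]
We claim that
\begin{equation}\label{aniso}
f\in\X,\quad w\text{ is $J$-simple},\quad\langle w,f\rangle=0\quad\Longrightarrow\quad\langle w,w\rangle\ne0.
\end{equation}
Otherwise $w_1w_2=w_3w_4$. The pairs $\{w_1f_2,w_2f_1\}$ and $\{w_3f_4,w_4f_3\}$ then have the same sum and the same product, so they coincide. One of $w_1,w_2$ is a monomial, say $w_1$, and $w_1f_2$ equals $w_3f_4$ or $w_4f_3$. By comparing lengths, the multiplier $w_3$ or $w_4$ is a monomial. This contradicts $f\in\X$.

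For $f\in\X$, let $\Lambda(f)$ be the $\C(z)$-span of the $J$-simple $w$ with $\langle w,f\rangle=0$. It has dimension at most $3$. It is therefore spanned by a triple $a=(a^1,a^2,a^3)$ of elements of $W$, possibly zero, with at most $J$ terms each. Such triples form a variety of dimension at most $3J$.

Let $\X_a$ be the set of $f\in\X$ for which $a$ spans $\Lambda(f)$. Linear dependence over $\C(z)$ is expressed by the vanishing of minors. So, by Chevalley's theorem, the condition $f\in\X_a$ is constructible in $(f,a)$. Since the sets $\X_a$ cover $\X$, some $a$ satisfies
\[
\dim\pi(\X_a)\ge\dim\pi(\X)-3J.
\]

Decompose $\X_a$ into smooth locally closed pieces. By generic smoothness, at some point $f$ of some piece the tangent space has image of dimension $\dim\pi(\X_a)$ under $\pi$. The equations $\langle f,f\rangle=0$ and $\langle f,a^l\rangle=0$ hold throughout $\X_a$. Hence every tangent vector $w$ at $f$ satisfies
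\begin{equation}\label{system}
\langle w,f\rangle=\langle w,a^1\rangle=\langle w,a^2\rangle=\langle w,a^3\rangle=0.
\end{equation}
A $J$-simple solution of (\ref{system}) would belong to $\Lambda(f)$ and be orthogonal to $\Lambda(f)$, contrary to (\ref{aniso}). Finally, define the $u_i$ by
\[
\sum_iw_iu_i=\langle w,\ f+z^Ea^1+z^{2E}a^2+z^{3E}a^3\rangle .
\]
For a large integer $E$, the $u_i$ are nonzero and the four contributions have disjoint supports for all $w\in W$. So $Z$ is the solution space of (\ref{system}).
\end{proof}

\subsection{The Size of the Exceptional Set}

\begin{thm}[Main Theorem]\label{main}
Let $S$ have $k\ge2$ points, and put $\mu=\mu(S)$ and $t=k-\mu$. The following hold for real signals $(\kappa=1)$ and for complex signals $(\kappa=2)$.
\begin{enumerate}[(i)]
\item $\dim\A(S)\le\kappa k-(t-1)/8$.
\item For every $\eps>0$, $\dim\A(S)\le\eps k+C_\eps\,\mu$, where $C_\eps$ depends only on $\eps$.
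\item For every finite $T\subset\Z$, $\dim\A(S,T)\le C\max\{\mu,\mu(T)\}$, where $C$ is absolute.
\item If $\mu\ge2$, then $\A(S)$ and $\A(S,S)$ have dimension at least $\kappa(\mu+1)=\kappa k-\kappa(t-1)$.
\end{enumerate}
In particular, for $\mu\ge2$ the codimension of $\A(S)$ is $\Theta(t-1)$ and the dimension of $\A(S,S)$ is $\Theta(\mu)$, uniformly in $S$ and $n$.
\end{thm}

\begin{proof}
(i) Fix $S'\subseteq S$ with $|S'|\ge2$, and $T\subseteq[-n,n]$ with $|T|\le|S'|$. Consider the pairs $(g,h)$ arising in Lemma \ref{factor} with $\supp gh=S'$ and $\supp gh^\dagger=T$. Let $\mathcal E\subseteq\mathbb P^{2\kappa}$ consist of the corresponding points $(g,h)$ if $\kappa=1$, and $(g,h,\bar g,\bar h)$ if $\kappa=2$. A monomial has no mate, so these finitely many sets account for all of $\A(S)$.

Let $V$ be a component of the Zariski closure of $\mathcal E$. Then $\mathcal E\cap V$ is dense in $V$. Hence $S_j(V)=S'$ and $T_j(V)=T$, and $V$ is invariant under $\iota$ if $\kappa=2$. Lemma \ref{codim}, applied to $S'$, gives $\sigma(V)\ge(t(S')-1)/8$.

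The set $\mathcal E$ is fixed pointwise by an antiholomorphic involution, so $\mathcal E\cap V$ has real dimension at most $\dim V$. After restoring the scalar, the associated signals $gh$ form a set of real dimension at most
\[
\dim V+\kappa=\kappa|S'|-\sigma(V)\le\kappa|S'|-\frac{t(S')-1}{8}\le\kappa k-\frac{t-1}{8}.
\]
The last step uses $t(S')\ge t-(k-|S'|)$, which follows from $\mu(S')\le\mu$.

(iii) Take $(S_1,S_2,S_3,S_4)=(S,-S,T,-T)$. If $y\in\K^T$ is a mate of $x\in\K^S$, then $(x,x^\dagger,y,y^\dagger)\in\X$. The map $x\mapsto(x,x^\dagger)$ embeds $\K^S$ as a totally real subspace, so $\dim\A(S,T)\le\dim\pi(\X)$. Lemmas \ref{tangent} and \ref{relations}(i) bound this by $12+2C_0(\mu+\mu(T))$. Since $\mu\ge1$, the constant $12$ can be absorbed.

(ii) After shifting the mates, $\A(S)$ is covered by the finitely many sets $\A(S,T)$ with $T\subseteq\{0,\dots,n-1\}$ and $|T|\le k$. For these, the same argument with Lemma \ref{relations}(ii) gives
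\[
\dim\A(S,T)\le28k/M+2C_M\mu+3M^M.
\]
Choose $M\ge\max\{2,28/\eps\}$.

(iv) This is Lemma \ref{lower}.
\end{proof}

\noindent\textbf{Remark 1.} The signals used in (iv) may vanish on part of $S$. They are nonzero on all of $S$ when each of the $t$ progressions has at least two points. For $\mu=1$ and real signals, the result of \cite{ranieri} is stronger than the bounds above.

\medskip
\noindent\textbf{Remark 2.} For $\kappa=1$, the proofs of Lemma \ref{factor} and of (i)--(iii) also apply to complex coefficients, if $\dagger$ is replaced by $*$ throughout and dimension means complex dimension. The passage from real to complex dimension is then simply omitted. We use this form in the next section.

\section{Recovery with Discrete Amplitudes}

A set of codimension one can contain every signal over a given finite alphabet. A set of large codimension and controlled degree cannot. In this section the signals are real, and we put $\Gamma=\min\{en/k,\ 2k^4\}$.

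\begin{lem}\label{count}
At most $\Gamma^k$ sets $T$ with $\min T=0$ and $|T|\le k$ occur as the support of a mate of a signal in $\R^S$.
\end{lem}

\begin{lem}\label{atoms}
Let $x\in\R^k$ have independent entries, none of which takes any one value with probability greater than $\eta\le1$. Then $P(x\in Y)\le\deg(Y)\,\eta^{k-\dim Y}$ for every irreducible variety $Y\subseteq\C^k$.
\end{lem}

Both lemmas are proved in the Appendix. The second is a standard variant of the Schwartz--Zippel bound. We use two facts about degrees from \cite{heintz}. The degrees of the components of a subset of $\C^N$ defined by quadratic equations sum to at most $2^N$. Also, the closure of a linear image of an irreducible variety has degree at most that of the variety.

\begin{thm}\label{random}
Let $x\in\R^S$ be distributed as in Lemma \ref{atoms}. With the constants of Theorem \ref{main},
\begin{align*}
P\big(x\in\A(S)\big)&\le(4\Gamma)^k\,\eta^{\max\{(t-1)/8,\ (1-\eps)k-C_\eps\mu\}},\\
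P\big(x\in\A(S,S)\big)&\le4^k\,\eta^{\,k-C\mu}.
\end{align*}
\end{thm}

\begin{proof}
For each $T$ in Lemma \ref{count}, consider
\[
Q_T=\{(x,y)\in\C^S\times\C^T: xx^*=yy^*\}.
\]
The degrees of its components sum to at most $4^k$. Keep the components that contain a real pair $(x,y)$ in which $y$ is a mate of $x$ and $|T|\le|\supp x|$. Their projections to $\C^S$ cover $\A(S)$.

At a general point of such a component we still have $|\supp y|\le|T|\le|\supp x|$, and $y$ is not a monomial multiple of $x$ or $x^*$. By Remark 2, the dimension of its projection obeys the bounds (i) and (ii) of Theorem \ref{main}. Apply Lemma \ref{atoms} to the closure of each projection, and sum over the components and over $T$. For the second inequality, use the components of $Q_S$ that contain a real signal paired with a mate, together with (iii).
\end{proof}

For example, let the entries be uniform on any five real numbers, and let $S$ be any support with $\mu=o(k)$. Then, with probability at least $1-(4/5+o(1))^k$, the signal is determined among all real signals on $S$.

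If the support is unknown and $t-1\ge\delta k$, any alphabet with at least $(8\Gamma)^{8/\delta}$ letters gives failure probability at most $2^{-k}$. For fixed $\delta$, this is $O(\log k)$ bits per amplitude whatever the length $n$, and $O(1)$ bits when $k$ is proportional to $n$. In neither example are the competing signals restricted to the alphabet.

These results concern identifiability and do not supply an efficient algorithm. We have not determined the best constant in Theorem \ref{main}(i), nor the true growth of $C_\eps$ in (ii), for which the proof gives a very large bound.

\section{Appendix}

\subsection{Proof of Lemma \ref{type}}

(i) Choose an affine chart meeting $V$ in each factor. Its coordinates are elements of the function field of $V$, and those of the factors in $I$ have transcendence degree $\rho(I)$. Rado's theorem \cite{rado} states that finitely many subsets of a matroid have an independent system of distinct representatives if the union of any $l$ of them has rank at least $l$. Apply it to $R$ copies of each set of coordinates, and extend the representatives to a transcendence basis consisting of coordinates. Let $p(f)\ge R$ be the number of basis elements taken from the factor $f$.

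Let $\mathcal G$ be the product of Grassmannians that parametrizes products $\Lambda$ of linear subspaces of codimensions $p$. Giving general values to the basis elements defines a $\Lambda$ for which $V\cap\Lambda$ has an isolated point. The incidence variety $\{(v,\Lambda)\in V\times\mathcal G:v\in\Lambda\}$ is projective and irreducible, of dimension $\dim\mathcal G$. Its projection to $\mathcal G$ has a fibre with an isolated point, and so it is surjective. Thus $V$ has type $p$.

(ii) The zero set meets every product of linear subspaces with the lowered codimensions. In particular it is nonempty, and all its components have dimension $\dim V-1$. For each component, the products that meet it form a closed subset of an irreducible product of Grassmannians. Finitely many of these subsets cover the whole space, so one of them equals it.

(iii) The projection of $V$ to the factors $g_i,h_i$ meets all products of linear subspaces of codimensions $p(g_i),p(h_i)$. Its dimension is therefore at least $p(g_i)+p(h_i)$. Since multiplication is finite-to-one, this gives $p(g_i)+p(h_i)\le|S_i(V)|-1$ for every $i$. The differences between the two sides are nonnegative and sum to $\sigma(V)$, so each is at most $\sigma(V)$. \qed

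\subsection{Proof of Lemma \ref{count}}

Let $y$ be a mate of $x\in\R^S$ with support $0=s_1<\dots<s_l$, where $l\le k$. In unknowns $\xi_2,\dots,\xi_l$, with $\xi_1=0$, consider the equations
\[
\xi_a-\xi_b=\xi_c-\xi_d\qquad\text{and}\qquad\xi_a-\xi_b=\delta\quad(\delta\in S-S).
\]
There are at most $2k^4$ of them. We claim that those satisfied by $(s_a)$ have no other common solution.

If they do, the homogeneous system has a nonzero integer solution $v$ with $v_1=0$. Put $F(z,w)=\sum_ay_{s_a}z^{s_a}w^{v_a}$. By the equations of the first kind, the coefficient of $z^\delta$ in $F(z,w)F(z^{-1},w^{-1})$ is its coefficient in $yy^*=xx^*$, multiplied by a single power of $w$. If that coefficient is nonzero, then $\delta\in S-S$, and the power is $w^0$ by the equations of the second kind. So the product does not involve $w$. But its degree in $w$ is $\max_av_a-\min_av_a>0$, a contradiction.

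The support is therefore determined by $l$ and by $l-1$ of the equations. This leaves at most $\sum_{l\le k}(2k^4)^{l-1}\le(2k^4)^k$ possibilities. Since $y$ has the same length as $x$, there are also at most $\sum_{l\le k}\binom nl\le(en/k)^k$ possibilities. \qed

\subsection{Proof of Lemma \ref{atoms}}

We use induction on $k$, the case $k=0$ being trivial. If the first coordinate is constant on $Y$, then $x_1$ takes that value with probability at most $\eta$, and we apply the induction hypothesis to $Y$ as a subvariety of $\C^{k-1}$. Otherwise, condition on $x_1$. The components of the corresponding slice of $Y$ have dimension $\dim Y-1$ in $\C^{k-1}$, and by B\'ezout's inequality their degrees sum to at most $\deg Y$. Apply the induction hypothesis to each of them. \qed

\begin{thebibliography}{99}

\bibitem{joh12} K. Jaganathan, S. Oymak and B. Hassibi, ``Recovery of sparse 1-D signals from the magnitudes of their Fourier transform,'' \emph{Proc. IEEE ISIT}, 2012. arXiv:1206.1405.

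\bibitem{joh17} K. Jaganathan, S. Oymak and B. Hassibi, ``Sparse phase retrieval: uniqueness guarantees and recovery algorithms,'' \emph{IEEE Trans. Signal Process.} 65, 2017. arXiv:1311.2745.

\bibitem{ranieri} J. Ranieri, A. Chebira, Y. M. Lu and M. Vetterli, ``Phase retrieval for sparse signals: uniqueness conditions,'' arXiv:1308.3058.

\bibitem{beinert} R. Beinert and G. Plonka, ``Sparse phase retrieval of one-dimensional signals by Prony's method,'' arXiv:1701.08947.

\bibitem{edidin} D. Edidin, ``The geometry of ambiguity in one-dimensional phase retrieval,'' arXiv:1811.06963.

\bibitem{choudhary} S. Choudhary and U. Mitra, ``Fundamental limits of blind deconvolution, Part II: sparsity-ambiguity trade-offs,'' arXiv:1503.03184.

\bibitem{be} T. Bendory and D. Edidin, ``Toward a mathematical theory of the crystallographic phase retrieval problem,'' arXiv:2002.10081.

\bibitem{beg} T. Bendory, D. Edidin and I. Gonzalez, ``Finite alphabet phase retrieval,'' arXiv:2301.10647.

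\bibitem{zhang} R. Zhang and H. Zhang, ``Stability of sparse crystallographic phase retrieval,'' arXiv:2611.40405.

\bibitem{rs} J. Rosenblatt and P. D. Seymour, ``The structure of homometric sets,'' \emph{SIAM J. Algebraic Discrete Methods} 3, 1982.

\bibitem{bcz} C. Bachoc, A. Couvreur and G. Z\'emor, ``Towards a function field version of Freiman's theorem,'' \emph{Algebraic Combinatorics} 1, 2018.

\bibitem{castillo} F. Castillo, Y. Cid-Ruiz, B. Li, J. Monta\~no and N. Zhang, ``When are multidegrees positive?'' \emph{Adv. Math.} 374, 2020.

\bibitem{heintz} J. Heintz, ``Definability and fast quantifier elimination in algebraically closed fields,'' \emph{Theoret. Comput. Sci.} 24, 1983.

\bibitem{rado} R. Rado, ``A theorem on independence relations,'' \emph{Quart. J. Math. Oxford} 13, 1942.

\end{thebibliography}

\end{document}
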